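# On the Price of Fault Tolerance in Bin Packing with Role Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fault-tolerant bin packing in the primary-standby model. An item of size $x$ has a primary replica of load $x$ and $f$ standby replicas of load $x/\eta$, and any $f$ bins may fail. Replicas never move, but we let the primary role pass freely between the replicas of an item. Known algorithms reserve room for a promotion in every bin that holds a standby. We show that almost all of this reserve is unnecessary, and we determine how much is needed.

Let $N$ be the fewest bins that hold all replicas so that each bin could also run any one of its replicas as its only primary. For all fixed $f\ge1$ and $\eta>1$, the worst-case number of further bins needed to tolerate failures is
$$\Theta(N/\log N)\quad\text{if } f=1,\qquad\qquad N/2^{\Theta(\sqrt{\log N})}\quad\text{if } f\ge2 .$$
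The upper bounds are attained in polynomial time. In contrast, algorithms that never demote an original primary in a live bin lose a factor that approaches 2 for suitable $f$ and $\eta$. For any finite set of item sizes, our construction also works online, while bins fail and recover. Finally, for large $f$ and $\eta/f$, every online algorithm has competitive ratio above 1.58, so the problem is strictly harder than classic online bin packing.

## 1 Introduction

Bin packing asks for the fewest unit-capacity bins that hold a given list of items. In server consolidation, the bins are machines and the items are client applications. Since machines fail, an application is usually kept on several of them. One *primary* replica serves the requests, and $f$ lighter *standby* replicas wait to take over.

When a standby is promoted, its load grows. The usual remedy is to leave enough room in its bin. There is a second remedy: the bin can make room by demoting its own primaries. Their standbys are then promoted in other bins, which may demote their primaries in turn. Such a *cascade* changes roles but moves no replica.

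It is not obvious that cascades help in general. One large promotion can force many small demotions, so a cascade can grow exponentially. Two of its branches can then arrive at a bin that has room for only one. We ask how many bins fault tolerance costs when cascades are allowed.

We write $\mathrm{Opt}(\sigma)$ for the optimal number of bins on input $\sigma$. The (asymptotic) *competitive ratio* of an online algorithm is the infimum of those $\rho$ for which it always uses at most $\rho\,\mathrm{Opt}(\sigma)$ bins plus a constant. Logarithms are binary. Hidden constants depend only on $f$ and $\eta$.

### 1.1 Previous work & contribution

Schaffner et al. [16] and Daudjee et al. [4] studied replicas that share the load of an item equally. Mellou et al. [14] studied a related failover problem on a fixed set of devices. If replicas need only lie in distinct bins and their loads never change, an additive error of $o(\mathrm{Opt})$ is achievable in polynomial time [5].

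The primary-standby model is due to Li and Tang [11], who later obtained competitive ratio 2 [12]. Kamali and Nikbakht [9] improved this to 1.75 with Harmonic-Stretch, and allowed failures and recoveries during the input. They noted that the classic lower bound of 1.54 (see [3]) carries over when $\eta$ is near 1, and asked about the remaining gap.

The problem statement in [9] permits role changes in both directions. However, the algorithms of [9, 11, 12] are *promote-only*: an original primary keeps its role while its bin is alive. The bound on the optimum in [9, Lemma 4] makes the same assumption. We impose it on neither the algorithm nor the optimum, and prove the following.

- **The price of fault tolerance.** The optimum exceeds the local bound $N$ by at most $O(N/\log N)$ for $f=1$, and by at most $N/2^{\Omega(\sqrt{\log N})}$ for $f\ge2$ (Theorem 2). Both bounds are tight, up to their hidden constants, for every $f$ and $\eta$ (Theorem 4). This is our main result.
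- **Approximation.** A packing with $\mathrm{Opt}+o(\mathrm{Opt})$ bins can be found in polynomial time. The same holds in the promote-only model. Over all $f$ and $\eta$, the supremum of the asymptotic ratio between the two optima is exactly 2 (Corollary 1).
- **Online failures.** For any finite set of sizes, an online algorithm for the local problem can be made fault-tolerant with an arbitrarily small loss in its ratio (Theorem 3).
- **Separation from classic bin packing.** For $f\ge10^3$ and $\eta\ge10^5f$, every online algorithm has ratio above 1.58 (Theorem 5). The classic problem admits ratio 1.57829 [2]; see [13] for a recent small improvement.

Several ingredients have earlier sources. Chained declustering [8] shifts divisible load along a ring after a failure, and cuckoo hashing [15] uses chains of evictions. We avoid short cycles greedily, in the spirit of Erdős and Sachs [6]. This extends the rule in [9] that a primary bin and a standby bin share at most one item. We also use linear grouping [7], the configuration linear program [10], and placeholders for future items [1]. Theorem 5 extends the classic lower-bound sequence analyzed by van Vliet [17].

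## 2 Primary-standby model with role switching

Fix an integer $f\ge1$ and a real $\eta>1$. The *size* of a replica is the size $x\in(0,1]$ of its item. Its *load* is $x$ if it is primary and $x/\eta$ if it is standby.

**Definition 1.** A *packing* places the $f+1$ replicas of each item in distinct bins. A *feasible state* for a set $F$ of failed bins selects one primary of each item outside $F$, so that every bin outside $F$ has load at most 1. A packing is *valid* if every $F$ with $|F|\le f$ has a feasible state. The fewest bins in a valid packing of $\sigma$ is $\mathrm{Opt}(\sigma)$.

An online algorithm places each arriving item in non-failed bins, keeps its packing valid, and maintains a feasible state. At most $f$ bins are failed at any time. We call the state for $F=\emptyset$ the *base state*. A valid packing is *promote-only* if its states can be chosen so that no primary of the base state is demoted in a non-failed bin.

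**Example 1.** Let $f=1$ and $\eta=2$, and take $n$ items of size $2/3$. Put the primary of item $i$ in bin $i$ and its standby in bin $i+1$. If bin $j$ fails, each item $i\ge j$ switches its primary to bin $i+1$. So $n+1$ bins suffice, although all but two are full. A promote-only packing needs $3n/2$ bins.

**Definition 2.** Consider a bin whose replicas have assigned roles. Let $S$ be their total size, $p$ the total size of the primaries, and $M$ the largest size of a standby (0 if there is none). The bin is *admissible* if
$$S/\eta+(1-1/\eta)\max\{p,M\}\le1. \tag{1}$$
A *plan* places one primary and $f$ standbys of each item in admissible bins, which need not be distinct. The fewest bins in a plan for $\sigma$ is $N(\sigma)$.

The load of the bin is $S/\eta+(1-1/\eta)p$. Thus (1) says that the bin is not overloaded, and that any one standby can be promoted after *all* primaries are demoted. Admissibility is preserved when replicas shrink or are removed. A standby is *safe* if it can be promoted without overload and with no demotion.

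**Lemma 1.** *A valid packing with any feasible base state is a plan, so $\mathrm{Opt}(\sigma)\ge N(\sigma)$. In a promote-only packing, every standby is safe.*

*Proof.* The base state overloads no bin. Given a standby, fail the other $f$ bins of its item. That standby must then become primary, which gives both claims. ∎

## 3 The Cascade algorithm

Cascade takes a plan and builds a valid packing of $K$ copies of each of its items. It has three components.

*Levels.* Each bin of the plan gets $K$ copies, arranged in $H$ levels. A small reserve makes certain standbys safe.

*Packing strategy.* The replicas of each item copy are placed so that cascades descend through the levels and no short cycle arises.

*Adjustment strategy.* Each failure starts a tree of role changes. The absence of short cycles lets us keep these trees disjoint.

Fix an integer $H\ge4$ and the following parameters.

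| | $f=1$ | $f\ge2$ |
|---|---|---|
| $\varepsilon$ | $1/H$ | $2^{-H}$ |
| length $\ell(x)$ of an item | $1+\lceil\log(1/x)\rceil$ | $1$ |
| threshold $\theta_h$ of level $h$ | $\min\{1,2^{1+h-H}\}$ | $1$ if $h=1$, otherwise $0$ |
| copies $K_h$ at level $h$ | $\Lambda$ | $2^h\Lambda$ |
| $Q$ | $2(2\eta)^{11H}$ | $(1+f\eta/\varepsilon)^{11H}$ |

Here $\Lambda=\lceil(f+1)^3\eta HQ/\varepsilon^2\rceil$ and $K=\sum_{h=1}^HK_h$. So $K=2^{O(H)}$ if $f=1$, and $K=2^{O(H^2)}$ if $f\ge2$. Also $\Lambda\le\varepsilon K$ and $K>f\eta/\varepsilon$. In this section all sizes are at least $\varepsilon$, and hence $\ell(x)\le H$.

### 3.1 Levels and side bins

A bin $B$ of the plan has $K_h$ copies at level $h$. Each replica in $B$ creates one *slot*, of the same size and role, in every copy.

Fix $B$ and a level $h$ with $\theta=\theta_h>0$. Consider the standbys of size at most $\theta$ in the order in which they enter $B$. Such a standby is *diverted* if those diverted before it have total load less than $\theta$. Its level-$h$ slots are then created in *side bins* instead of the copies, and keep their level. If $\theta>1/3$, each copy has its own side bin. Otherwise, groups of $\lfloor1/(3\theta)\rfloor$ copies share one.

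**Lemma 2.** *Even with all slots filled, every bin has load at most 1, and every level-$h$ standby of size at most $\theta_h$ is safe. A bin has at most $1/\varepsilon$ slots of any one replica of the plan. Each bin of the plan gives rise to at most $25\Lambda$ side bins.*

*Proof.* If a standby of size at most $\theta$ is not diverted, its copy has load at most $1-\theta$, so it is safe. An unshared side bin holds only standbys from one admissible bin, and they are safe by (1). The diverted load per copy is less than $2\theta$. So a shared side bin has load at most $2/3$, and its standbys, of size at most $1/3$, are safe.

Side bins are used only if $\theta\ge\varepsilon$, which gives the second claim. Their number is at most $\sum_h(6\theta_hK_h+1)\le24\Lambda+H\le25\Lambda$. ∎

### 3.2 Packing strategy

The items of the plan are processed one at a time. Each of the $K$ copies of an item of size $x$ receives a *pattern*. A pattern prescribes a level for each of the $f+1$ replicas and names one standby as the *exit*. Each replica must receive level $h$ in exactly $K_h$ patterns.

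- If $f=1$ and the primary has level $h$, the exit has level $h-\ell(x)$, taken modulo $H$ in $\{1,\dots,H\}$.
- If $f\ge2$ and $h\ge2$, consider the $K_h=2K_{h-1}$ patterns whose primary has level $h$. In half of them the exit is the first standby, and in the other half it is the second. The exit has level $h-1$. All remaining choices are arbitrary, subject to the counts.

Let $G$ be the bipartite graph that joins each item copy placed so far to its bins. The *length* of a walk or cycle is the sum of $\ell$ over its items. Two bins are *close* if they are equal or joined by a path of length at most $11H$.

To place an item copy, go through its replicas in turn. For each one, choose an unused slot of that replica at the prescribed level, in a bin that is not close to any bin already chosen for this copy. If this is impossible, use no slots and give the copy $f+1$ new *private* bins, one for its primary and one for each standby. These roles form the base state.

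**Lemma 3.** *The graph $G$ has no cycle of length at most $11H$. A plan with $m$ bins leads to at most $\Lambda m$ private bins.*

*Proof.* The item added last to such a cycle would have joined two bins that were already close. This proves the first claim.

We next show that at most $Q$ bins are close to a given bin. The replicas in any bin have total size at most $\eta$. For $f\ge2$, a bin therefore shares items with at most $f\eta/\varepsilon$ others, and the bound follows. For $f=1$, we have $2^{-\ell(x)}\le x/2$, so in each bin
$$\sum(2\eta)^{-\ell(x)}\le\sum x/(2\eta)\le1/2.$$
Hence the sum of $(2\eta)^{-\text{length}}$ over all paths from the given bin to a bin is at most 2. At most $Q$ of these paths have length at most $11H$.

It follows that at most $fQ/\varepsilon$ slots are forbidden in any choice. So a pattern can fail only if it is among the last $fQ/\varepsilon$ patterns that request some replica at some level. At most $(f+1)HfQ/\varepsilon$ patterns fail per item. The plan has at most $m/\varepsilon$ items, and each failed pattern opens $f+1$ bins. The total is at most $\Lambda m$. ∎

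### 3.3 Adjustment strategy

We define the *branch* of a standby $s$ in a bin $w$ recursively. If $s$ is safe, its branch is just $w$. Otherwise, it consists of $w$, the items whose primaries lie in $w$, and the branches of their exits. A *descent* is a walk that starts at $w$ and follows this recursion.

**Lemma 4.** *Every descent has length at most $2H$. For any bin $v$, the branches of all standbys of all items with primary in $v$ are pairwise disjoint trees that avoid $v$.*

*Proof.* Standbys in side bins and private bins are safe, so a descent continues only through copies of plan bins. For $f\ge2$, each step lowers the level by one, and all standbys at level 1 are safe.

For $f=1$, a step through an item of size $x$ lowers the level by $\ell(x)$ unless it wraps around. If it wraps, it reaches a level $h'\ge H+1-\ell(x)$. Then $x<2^{2-\ell(x)}\le2^{1+h'-H}$, so the exit is safe by Lemma 2 and the descent ends. Its length is at most $(H-1)+H$.

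Now consider the walks that start at $v$, pass through an item with primary in $v$ to any of its standbys, and continue along a descent. Include all their prefixes. They have length at most $3H$. They never immediately reverse an edge, since they leave bins by primaries and enter bins by standbys. Two distinct such walks with the same endpoint would together contain a cycle of length at most $6H$, contrary to Lemma 3. ∎

**Theorem 1.** *Given a plan with $m$ bins and all sizes at least $\varepsilon$, Cascade builds a valid packing of $K$ copies of each item in at most $(1+26\varepsilon)Km$ bins. It places the copies of an item without knowing later items. The packing, and a feasible state for any given failure set, are computed in time polynomial in $K$ and the size of the plan.*

*Proof.* The number of bins follows from Lemmas 2 and 3. It remains to find a feasible state when bins $v_1,\dots,v_q$ fail, where $q\le f$.

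We grow disjoint trees $T_1,\dots,T_q$, starting from $T_i=\{v_i\}$. Process the failed bins in order. For each item $y$ with primary in $v_i$, choose a standby of $y$ whose branch avoids every $T_j$ with $j\ne i$. Add $y$ and this branch to $T_i$. By Lemma 4, $T_i$ remains a tree, and its nodes are within length $3H$ of $v_i$.

To see that the choice is possible, fix $j\ne i$. The tree $T_j$ contains an item only if it contains that item's primary bin, so it does not contain $y$. Suppose $T_j$ met the branches of two standbys of $y$. Their bins would then be joined by a path that avoids $y$ and has length at most $2H+6H+2H$. Adding $y$ would give a cycle of length at most $11H$. So each of the at most $f-1$ other trees blocks at most one of the $f$ branches, and one branch is free.

Let every item in the trees pass its primary role to its child bin. No failed bin keeps or receives a primary. Every other bin in the trees promotes exactly one standby. Either that standby is safe, or all primaries of the bin are demoted and (1) applies. Bins outside the trees do not change. The state is therefore feasible. ∎

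## 4 Performance of Cascade

**Theorem 2.** *Every input with $N=N(\sigma)$ sufficiently large has a valid packing with at most $N+O(N/\log N)$ bins if $f=1$, and at most $N+N/2^{\Omega(\sqrt{\log N})}$ bins if $f\ge2$. For fixed $f$ and rational $\eta$, and rational sizes, it can be found in polynomial time.*

*Proof.* Let $V$ be the total size of the items. Packing them by Next Fit and repeating each bin $f+1$ times gives a valid packing. Hence $V\le N\le(f+1)(2V+1)$.

Take the largest $H$ with $K/\varepsilon^3\le V$. Then $H=\Omega(\log N)$ for $f=1$, and $H=\Omega(\sqrt{\log N})$ for $f\ge2$. It suffices to use $(1+O(\varepsilon))N$ bins. Note that $\varepsilon N\ge1$.

*Small items.* Merge the items smaller than $\varepsilon$ into groups of total size in $[\varepsilon,2\varepsilon)$. At most one incomplete group remains, and it gets $f+1$ bins of its own. Treating each complete group as one item gives an input $\sigma_1$.

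We claim that $N(\sigma_1)\le(1+O(\varepsilon))N$. Remove the small replicas from an optimal plan. Suppose a bin loses primaries of total size $p'$ and standbys of total size $s'$. Greedily insert group primaries up to total size $p'$, and group standbys up to total size $\max\{0,s'-2\eta\varepsilon\}$. Neither $S$ nor $p$ increases. If a group standby is inserted, the load is at most $1-2\varepsilon$, so that standby is safe. Thus the bin stays admissible.

The replicas left over have total size $O(\varepsilon N)$. Next Fit puts them in $O(\varepsilon N)$ bins of total size at most 1 each. Such bins are admissible, and the claim follows.

*Rounding.* Sort $\sigma_1$ in decreasing order and cut it into blocks of $\lceil\varepsilon V\rceil$ items. Give each item of the first block $f+1$ bins of its own. Round every other item up to the largest size in its block, obtaining $\sigma_2$. Each rounded item can replace the item one block earlier, so $N(\sigma_2)\le N(\sigma_1)$. Since $\sigma_1$ has at most $V/\varepsilon$ items, $\sigma_2$ has $d\le\varepsilon^{-2}$ distinct sizes.

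*A small plan.* If $\sigma_2$ has $n_x$ items of size $x$, let $\sigma_3$ have $\lceil n_x/K\rceil$. Consider the configuration linear program for $\sigma_3$. It has one variable for each admissible bin content, and $2d$ covering constraints, one for each size and role. Its optimum is at most $N(\sigma_2)/K+(f+1)d$.

The ellipsoid method solves such a program within a factor $1+\varepsilon$ in polynomial time, given a fully polynomial approximation scheme for finding a content of maximum total price [10]. To obtain this scheme, guess $M$. Use the price-scaling dynamic program for knapsack to list approximately optimal size-price pairs, separately for primaries and for standbys of size at most $M$. Then try all combinations. This is correct because (1) is monotone in $M$ and in the two total sizes.

Rounding up a basic solution, which has at most $2d$ nonzero variables, gives a plan for $\sigma_3$ with
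$$m\le(1+\varepsilon)N(\sigma_2)/K+O(\varepsilon^{-2})$$
bins. Theorem 1 now gives a valid packing that accommodates $\sigma_2$. It has $(1+O(\varepsilon))N+O(K/\varepsilon^2)$ bins, and $K/\varepsilon^2\le\varepsilon N$. Undoing the rounding and merging preserves validity. ∎

**Theorem 3.** *Let $X$ be a finite set of sizes. Suppose a deterministic online algorithm $\mathcal A$, which sees no failures and never changes roles, maintains a plan with at most $\rho N(\sigma)+c$ bins on inputs with sizes in $X$. Then, for every $\delta>0$, some online algorithm maintains a valid packing of such inputs under failures and recoveries, using at most $(1+\delta)\rho N(\sigma)+c'$ bins. Here $c'$ is independent of $\sigma$.*

*Proof.* Choose $H$ so that $\varepsilon\le\min X$ and $26\varepsilon\le\delta$. Run $\mathcal A$ on a simulated input $\sigma'$, and apply Cascade to its plan as it grows. Treat the resulting item copies as placeholders.

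A real item of size $x$ takes an unused placeholder of size $x$ that has no failed bin. If there is none, first append $x$ to $\sigma'$, which creates $K$ placeholders. At most $f\eta/\varepsilon<K$ placeholders touch failed bins, so one of the new ones is available. After each event, compute the state by Theorem 1 as if all placeholders were real.

There are never more than $2K$ unused placeholders of one size. So if $\sigma$ has $n_x$ items of size $x$, then $\sigma'$ has at most $n_x/K+2$. There are finitely many admissible bin contents over $X$. Divide their multiplicities in an optimal plan for $\sigma$ by $K$, round up, and add separate bins for the replicas of two items of each size. This shows that $N(\sigma')\le N(\sigma)/K+c''$ for a constant $c''$. The bound follows from Theorem 1. ∎

**Corollary 1.** *A promote-only packing within a factor $1+o(1)$ of the promote-only optimum can be found in polynomial time. That optimum is at most $(2+o(1))\mathrm{Opt}$, and no constant below 2 works for all $f$ and $\eta$.*

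*Proof.* Let $N'$ be the fewest bins in a plan whose standbys are all safe. By Lemma 1, $N'$ is at most the promote-only optimum. The proof of Theorem 2 applies with $N'$ in place of $N$: the merging and rounding steps preserve safety, and the linear program can be restricted to such bins. All branches are then single bins, so the packing is promote-only. Splitting each bin of a plan into its primaries and its standbys shows that $N'\le2N$.

For tightness, let $\eta>2$. Take $n$ items of size $x=1-2/(3\eta)$ and $fn$ items of size $2/3$. If all standbys are safe, a bin with a replica of size $x$ has other load at most $2/(3\eta)$. This excludes both a second such replica and a primary of size $2/3$. Hence $N'\ge(2f+1)n$.

On the other hand, a standby of size $x$ and a primary of size $2/3$ form an admissible bin. So do $\lceil\eta/2\rceil$ standbys of size at most $2/3$. Hence $N\le(f+1+2f^2/\eta)n+1$. By Theorem 2, the asymptotic ratio of the two optima is at least $(2f+1)/(f+1+2f^2/\eta)$, which can be arbitrarily close to 2. ∎

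In particular, the bound 1.75 of [9] must be read as a comparison with the promote-only optimum.

## 5 Lower bounds

### 5.1 The number of extra bins

We build an input in which almost every bin of a near-optimal packing has prescribed contents. These contents force cascades to branch.

*The template.* Let $r=\lceil2(\eta+f)\rceil$, and let $k$ be a sufficiently large integer. The template has bins $A_1,\dots,A_r$, bins $B_1,\dots,B_r$, bins $C_1,\dots,C_f$, and a set $D$ of $\lceil4r\eta f\rceil$ further bins. Their total number $\nu$ is a constant, and $\nu>2(f+1)(\eta+f)$.

Each item type has a *head* bin for its primaries, $f$ *tail* bins for its standbys, and a multiplicity. The *main* types are as follows, with the indices of $B$ taken modulo $r$.

| type | head | tails | multiplicity |
|---|---|---|---|
| $a_i$ | $A_i$ | $B_{i+1},\dots,B_{i+f}$ | $1$ |
| $b_i$ | $B_i$ | $C_1,\dots,C_f$ | $k$ |
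| $c_j$ | $C_j$ | $A_1,\dots,A_f$ | $1$ |

In addition, every choice of a head and a set of $f$ other bins as tails defines a *tag* type of multiplicity 1. The number of types is a constant.

The *profile* of a bin is a vector $g$ with one coordinate per type. The coordinate is the number of primaries plus $1/\eta$ times the number of standbys of that type. If $x$ is the vector of sizes, the load is $g\cdot x$. Let $g_u$ be the profile of template bin $u$, and let $Z$ be the span of these vectors.

*The sizes.* Put $\beta=\eta/(rk+2\eta)=\Theta(1/k)$. We choose the sizes in three steps.

First, set $a_i=(k-\frac12)\beta$, $b_i=\beta$ and $c_j=2\beta$. Each $C_j$ is then exactly full. Each $A_i$ and $B_i$ has load at most $(\eta+f)/r\le1/2$.

For each bin $u$ among the $A_i$ and $B_i$, its *fillers* are the tags that have $u$ as a tail and all their other bins in $D$. Give them the common size that fills $u$. Their total size is at most $\eta$, so each has size at most $\eta/|D|\le\eta/(4r)$. By symmetry, all fillers together put load at most $2r\eta f/|D|\le1/2$ on each bin of $D$. Give the tags lying entirely in $D$ the common size that fills these bins. All other tags have size zero for now.

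Second, raise the zero sizes to $k^{-2}$. Restore all loads to 1 by adjusting first the $c_j$, then the common filler sizes, and then the common size inside $D$. Each adjustment is $O(k^{-2})$.

Third, add a uniformly random vector from the ball of radius $k^{-3}$ in $Z^\perp$. All template bins remain full, and all sizes are at least $k^{-2}/2$. So a bin of load at most 1 holds at most $J=2\eta k^2$ replicas, and there are $k^{O(1)}$ possible profiles. A profile at distance more than $k^{-2}$ from $Z$ has load within $\gamma$ of 1 with probability $O(\gamma k^5)$. Take $\gamma=k^{-c_0}$ for a sufficiently large constant $c_0\ge2$. By a union bound, we can fix the sizes so that
$$\text{every profile with load in }[1-\gamma,1]\text{ is within distance }k^{-2}\text{ of }Z. \tag{2}$$
Note that $b_i=\beta+O(k^{-3})$, and that all tags with head outside $D$ have size $O(k^{-2})$.

The template is a plan. Indeed, a full bin is admissible exactly when $M\le p$.

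- In $A_i$, the primary $a_i>\eta/(2r)$ exceeds every standby.
- In $B_i$, the total $kb_i$ exceeds every standby.
- In $C_j$, the primary $c_j$ exceeds every standby.
- In a bin of $D$, symmetry shows that no standby exceeds the largest primary by more than $O(k^{-2})$. The bin has at least two primaries of size $\Omega(1)$.

**Lemma 5.** *Every profile $g$ with load in $[1-\gamma,1]$ is within $O(1/k)$ of some $g_u$.*

*Proof.* Write $\approx$ for equality up to $O(k^{-2})$. By (2), $g\approx\sum_u\lambda_ug_u$ for some reals $\lambda_u$. Comparing loads gives $\sum_u\lambda_u\approx1$.

Each template bin is the head of $t=\binom{\nu-1}{f}$ tags and a tail of $ft$ tags. So the tag coordinates of $g$ have sum $\approx t(1+f/\eta)$. A nonzero coordinate is at least $1/\eta$, so fewer than $2t(\eta+f)$ of them are nonzero. There are $\nu t/(f+1)>2t(\eta+f)$ sets of $f+1$ template bins. Hence, for some such set $Y$, all $f+1$ tags lying in $Y$ have coordinate zero:
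$$\lambda_u+\frac1\eta\sum_{v\in Y\setminus\{u\}}\lambda_v\approx0\qquad(u\in Y).$$
The matrix of this system is positive definite because $\eta>1$. Thus $\lambda_u\approx0$ on $Y$.

For $v\notin Y$, take a tag with tail $v$ and all other bins in $Y$. Its coordinate is $\approx\lambda_v/\eta$, and it is either zero or at least $1/\eta$. So $\lambda_v\approx0$ or $\lambda_v\ge1-O(k^{-2})$. Since the sum is $\approx1$, one coefficient is $\approx1$ and the others are $\approx0$. The entries of the $g_u$ are at most $k$, and the lemma follows. ∎

Let $\sigma$ consist of $n$ copies of the template's items. Its total load is $\nu n$, so $N=N(\sigma)=\nu n$. Fix a valid packing with $N+\Delta$ bins and a base state. Call a bin *regular of class $u$* if it has exactly the same replica types, counts and roles as template bin $u$.

**Lemma 6.** *For some $E\le k^{O(1)}\Delta$, at most $E$ bins are irregular, and every class has at least $n-E$ regular bins.*

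*Proof.* The total empty space is $\Delta$, so at most $E_0=\Delta/\gamma$ bins have load below $1-\gamma$. Lemma 5 assigns a class $u$ to each other bin. For large $k$, the coordinates of $g_u$ restrict its contents as follows.

- A coordinate $0$ forces no replica of that type.
- A coordinate $1/\eta$ forces one standby and no primary.
- A coordinate $1$ allows at most one primary, and no standby if the primary is present.
- A coordinate $k/\eta$ forces exactly $k$ standbys if no primary of that type is present.

A bin of class $B_i$ holds a standby of some type $a_j$. The bin is admissible by Lemma 1 and has load at least $1-\gamma$. Therefore its primaries have total size at least $(k-\frac12)\beta-O(k^{-2})$. Its primary tags contribute only $O(k^{-2})$, so it holds at least $k$ primaries of type $b_i$. By Lemma 5, it holds exactly $k$, and no standby of that type.

Now take a type of multiplicity 1 with head $u$. At least $n-JE_0$ of its primaries lie in distinct bins of class $u$. Every template bin heads a tag, so every class has at least $n-JE_0$ bins. As there are $\nu n+\Delta$ bins, every class also has at most $n+O(JE_0)$. Hence only $O(JE_0)$ bins of class $u$ lack a primary of this type.

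Finally, the bins of class $B_i$ hold all but at most $kJE_0$ primaries of type $b_i$. At most that many bins of the classes $C_j$ contain one. Outside these $O(kJE_0)$ exceptions, every bin is regular. ∎

**Theorem 4.** *For every $f\ge1$, $\eta>1$ and sufficiently large $n$, there is an input with $N=\nu n$ such that $\mathrm{Opt}-N$ is at least $\Omega(N/\log N)$ if $f=1$, and at least $N/2^{O(\sqrt{\log N})}$ if $f\ge2$.*

*Proof.* Use the input above with $k\ge4f^4$, and put $s=\lceil2\log(4N)/\log k\rceil$. We show that
$$\Delta\ \ge\ \frac{n}{k^{O(1)}\sum_{t=0}^{3s-1}f^t}. \tag{3}$$
We may assume $\Delta\le N$ and $E\le n/2$, since otherwise (3) already holds.

For each regular bin $v$ of class $A_1$, fix a feasible state $\omega_v$ for the failure of $v$ alone. Any other regular bin is full, so in $\omega_v$ it demotes at least as much size as it promotes. In the classes $A_i$, $B_i$ and $C_j$, primary tags have total size $O(k^{-2})$. Since $(k-1)b_i+O(k^{-2})<a_j$ and $c_j+O(k^{-2})<3b_i$, such bins have two properties.

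1. A bin that promotes a main standby demotes all its main primaries.
2. A bin of class $C_j$ promotes at most two main standbys.

Define a random walk. Start at a uniformly random regular bin $v$ of class $A_1$. At a regular bin, choose uniformly one of its main primaries in the base state, and move to the bin holding that item's primary in $\omega_v$. Stop on entering an irregular bin. By property 1 and induction, every step goes to a promoted standby. Until it stops, the walk therefore cycles through classes of the kinds $A$, $B$ and $C$.

*The walk must stop soon.* Fix $v$, and consider the largest probability of being at any one regular bin. A step from kind $A$ to $B$, or from $C$ to $A$, multiplies it by at most $f$, because the receiving bin has at most $f$ main standbys. A step from $B$ to $C$ multiplies it by at most $2/k$, by property 2. After $3s$ steps it is at most
$$(2f^2/k)^s\le k^{-s/2}\le1/(4N).$$
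There are at most $2N$ bins. So the walk stops within $3s$ steps with probability at least $1/2$.

*Stopping requires many irregular bins.* Now include the randomness of $v$. Let $\mu_t(u)$ be the largest probability of being at a given regular bin of class $u$ after $t$ steps. Let $\mu_t=\sum_u\mu_t(u)$, so that $\mu_0\le2/n$.

Consider a standby of a main type with head $u$ and multiplicity $q$. To reach it in step $t+1$, the walk must be at the base primary of its item and choose that item. This has probability at most $\mu_t(u)/q$. A regular bin of a tail class holds $q$ such standbys. Each class heads at most one main type, and that type has $f$ tails. Therefore $\mu_{t+1}\le f\mu_t$.

The irregular bins hold at most $JE$ standbys. Combining the two estimates gives
$$\frac12\le JE\cdot\frac2n\sum_{t=0}^{3s-1}f^t,$$
and (3) follows from Lemma 6.

For $f=1$, let $k$ be a large constant. The sum in (3) is then $O(\log N)$. For $f\ge2$, let $k=2^{\lceil\sqrt{\log N}\rceil}$. Then $s=O(\sqrt{\log N})$, and the denominator in (3) is $2^{O(\sqrt{\log N})}$. ∎

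### 5.2 The competitive ratio

**Theorem 5.** *If $f\ge10^3$ and $\eta\ge10^5f$, then every online algorithm, even a randomized one, has competitive ratio greater than 1.58.*

*Proof.* Let $\delta=10^{-4}$, let $\tau=6(1/43+\delta)<1/7$, and let $y=(\eta-\tau)/(\eta+1)>0.9999$. Take a large $n$ for which all counts below are integers. The input has five phases.

| phase | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| size | $\frac1{43}+\delta$ | $y$ | $\frac17+\delta$ | $\frac13+\delta$ | $\frac12+\delta$ |
| items | $n$ | $\frac{n}{6(f+1)}$ | $n$ | $n$ | $n$ |

Consider the algorithm's base state after phase 5. Give weight 36 to every replica of phase 2. Give weights 1, 6, 12 and 12 to the primaries of phases 1, 3, 4 and 5, and weight zero to their standbys. The total weight is $37n$.

We first bound the weight in one bin of the primaries outside phase 2. Each weighs less than 43 times its size, so their total is at most 42. Without phase 1, each weighs less than 42 times its size and the total is a multiple of 6, so it is at most 36. Phases 4 and 5 alone give at most 24, and phase 5 alone gives at most 12.

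If a bin holds two replicas of size $y$, then by (1) its other replicas have total size at most $\tau$. So there are at most six of them, all from phase 1. It follows that a bin first used in phase 1, 2, 3, 4 or 5 has weight at most 78, 72, 36, 24 or 12, respectively. If $m_i$ bins are in use after phase $i$, summing these bounds gives
$$6m_1+36m_2+12m_3+12m_4+12m_5\ge37n. \tag{4}$$
This holds in every run, and hence in expectation.

We now give a plan for each prefix. Put each primary of size $y$ in its own bin. Pack the standbys of the other phases $\lceil\eta/2\rceil$ to a bin. This takes at most $\xi n+1$ bins, where $\xi=1/(6(f+1))+8f/\eta<1/4000$. The remaining replicas fit as follows.

- After phase 1, use $n/42$ bins with 42 primaries each.
- After phase 2, use $n/13$ bins with six primaries and up to two standbys of size $y$. Also use $n/78$ bins with 42 primaries and up to one such standby. This makes $7n/78$ bins.
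- After phases 3, 4 and 5, use $n/6$, $n/2$ and $n$ bins. Each holds, respectively, six, two or one of the primaries of every phase so far other than phase 2. It also holds at most one standby of size $y$.

In each of these bins the primaries have total size less than $y$, and (1) holds. By Theorem 2, the optimum exceeds each count by only $o(n)$. So (4) shows that the ratio is at least
$$\frac{37}{\frac6{42}+\frac{36\cdot7}{78}+12\left(\frac16+\frac12+1\right)+78\xi}=\frac{37}{\frac{2127}{91}+78\xi}>1.58.\qquad∎$$

## 6 Concluding remarks

With role switching, fault tolerance reduces to the single-bin condition (1), at the cost of $o(N)$ extra bins. In the worst case this cost is $\Theta(N/\log N)$ for $f=1$ and $N/2^{\Theta(\sqrt{\log N})}$ for $f\ge2$. It is smaller in the second case because a choice between standbys lets cascades be steered toward the reserve. The saving has an operational cost: in our construction one failure may change roles in up to $Q$ bins.

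We have not determined the optimal competitive ratio. Theorem 3 needs a finite set of sizes, and Theorem 5 needs large $f$ and $\eta/f$. A natural next question is whether ratio 1.75 is attainable against the unrestricted optimum for arbitrary sizes and all parameters. By Corollary 1, such an algorithm would have to demote primaries in live bins.
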